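# Tree Search with a Policy Prior Is Polynomial in the Depth, with Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-step greedy policy iteration relies on a lookahead of depth $h$, whose worst-case cost is exponential in $h$. Practical searches reach large depths by following a policy prior. In a deterministic environment the reason is simple: the best of about $N$ rollouts of the prior competes with every plan whose likelihood ratio to the prior is at most $N$. We determine the cost of this guarantee in a stochastic environment. At accuracy $1/N$ and sufficiently large depth $h\ge\log^2N$, the optimal number of simulator calls is

$$h^{\Theta(\log N)}.$$

The upper bound holds for any number of states and actions and uses no function approximation. It rests on a rollout-based update that contracts at a rate independent of the depth. The lower bound holds with two actions and known transitions. Even at constant accuracy, it rules out a planner that is polynomial in both $h$ and $N$.

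## 1 Introduction

Efroni et al. (2019) showed that policy iteration with an $h$-step lookahead contracts at rate $\gamma^h$, provided that the values found by the search are backed up. Their analysis takes an approximate solver of the $h$-step problem as given. No general solver is cheap, since finding one rewarded leaf among $A^h$ takes order $A^h$ simulator calls (Kearns, Mansour, and Ng 2002). Systems such as AlphaGo Zero (Silver et al. 2017) nevertheless search deeply, because a learned *prior* tells them which moves to try. This raises a basic question: does a good prior remove the exponential dependence on the depth?

Without chance it does. If some good plan is at most $C$ times as likely as the prior to produce any given trajectory, one can draw about $C$ rollouts and replay the best. With chance this method fails. The best rollout may have been lucky, and it cannot be replayed. Separating good decisions from luck seems to require resampling at every level, which brings back the exponential cost.

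We show that logarithmically many layers of resampling suffice, whatever the depth. To compete with every such plan up to error $\epsilon$, our planner makes $(2hL)^{O(L)}$ calls, where $L=\log_2(2C/\epsilon)$. The planner maintains an upper bound on the value together with a policy that nearly attains it. One round of prior rollouts shrinks the gap between the two by a constant factor, at all states at once.

We also show that the degree $L$ is the right one. For $C=1/\epsilon=N$, every planner needs $h^{\Omega(\log N)}$ calls. Chance therefore changes the cost of prior-guided search from $O(hN\log N)$ to $h^{\Theta(\log N)}$.

## 2 Preliminaries

A *lookahead problem* is a finite tree of depth $h$ with root $x_0$, whose nodes are histories. At an internal node $x$ the agent picks one of $A$ actions $a$ and moves to a child drawn from $P(\cdot|x,a)$. Each leaf carries a return $R\in[0,1]$. We write $h(x)$ for the number of steps left at $x$.

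Consider an MDP with discount $\gamma$, rewards in $[0,1-\gamma]$ and a value estimate $v$ with entries in $[0,1]$. Its $h$-greedy step is the lookahead problem with

$$R=\sum_{t<h}\gamma^tr_t+\gamma^hv(s_h).$$

The optimal expected return is $T^hv(s_0)$, where $T$ is the optimal Bellman operator. The Bellman operator of a policy $\pi$ is $T^\pi$.

The *prior* is a policy $\mu(\cdot|x)$. A simulator call takes a node seen earlier and an action. It returns an independent child, with its return if the child is a leaf. A *planner* plays one episode from $x_0$ and may call the simulator before each move. Its *cost* is the total number of calls. When the prior is available only through samples, these count as well.

For a function $U$ on nodes, $PU$ denotes the vector $a\mapsto\sum_{x'}P(x'|x,a)U(x')$ at the current node $x$. We set

$$\mu(q)=\sum_a\mu(a|x)q(a),\qquad \bar U=\mu(PU).$$

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

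## 3 Lookahead with a Prior and Best-of-$n$

We measure the distance from a policy $\pi$ to the prior along a trajectory in two ways:

$$w=\prod_{t<h}\frac{\pi(a_t|x_t)}{\mu(a_t|x_t)},\qquad D=\sum_{t<h}H(x_t),\quad\text{where } H(x)=1-\sum_a\sqrt{\pi(a|x)\mu(a|x)}.$$

The first is the likelihood ratio, and a bound on it is usually called *coverage*. The second is the cumulative squared Hellinger distance. When both policies are deterministic, $D$ counts their disagreements.

**Definition 1.** Let $C\ge1$ and $\epsilon\in(0,1)$. A *$(C,\epsilon)$-planner* has expected return at least

$$\mathbb E^\pi\big[R\,\mathbf 1\{w\le C\}\big]-\epsilon$$

for every lookahead problem, prior and policy $\pi$.

The planner does not know $\pi$, and it need not stay close to the prior itself.

**Remark 1.** Suppose that transitions are deterministic. Draw $n=\lceil C\ln(1/\epsilon)\rceil$ rollouts of $\mu$ and replay the best. If $q=\mathbb P^\pi(R>y,\,w\le C)$, the best return exceeds $y$ with probability at least $1-\exp(-nq/C)\ge1-\epsilon^q\ge q-\epsilon$. Integrating over $y$ gives the guarantee of Definition 1 at cost $O(hn)$. With chance, this rule prefers a fair coin paying $0$ or $1$ to a sure return of $0.9$.

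## 4 Token Consistency

We first replace closeness to the prior by a budget that admits dynamic programming. At a node $x$, let $\mathcal K_x$ be the set of nonnegative functions $\nu$ on the support of $\mu(\cdot|x)$ with $\mu(\nu^2)\le\mu(\nu)$. Put $p=p(\nu)=1-\mu(\nu)$. The constraint is equivalent to

$$\mu\big((\nu-1)^2\big)\le p, \tag{1}$$

so $p\in[0,1]$.

In the *token game* the agent holds $j$ tokens and chooses $\nu\in\mathcal K_x$ and an action $a^\circ$.

- With probability $\mu(a|x)\nu(a)$ it plays $a$ and keeps its tokens.
- With probability $p$ it plays $a^\circ$ and loses one token.

Following the prior is the free choice $\nu\equiv1$. The *score* is $R$ if a token remains at the leaf, and $0$ otherwise. Define

$$B_x(q,q')=\max_{\nu\in\mathcal K_x}\Big\{\mu(\nu q)+p(\nu)\max_aq'(a)\Big\}.$$

This map is monotone and $1$-Lipschitz in the max norm. The optimal expected scores satisfy $W_0\equiv0$ and, for $j\ge1$, $W_j=R$ at leaves and $W_j(x)=B_x(PW_j,PW_{j-1})$ elsewhere.

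A few tokens suffice to imitate any policy near the prior (proof in Appendix A).

**Lemma 1.** For every policy $\pi$, real $d\ge0$ and integer $J\ge1$,

$$W_J(x_0)\ge\mathbb E^\pi\big[R\,\mathbf 1\{D\le d\}\big]-2^{-J}\exp(12d).$$

Our algorithm preserves the following property.

**Definition 2.** A family $(U_j)_{j\ge0}$ is *token consistent* if $U_0\equiv0$ and, for $j\ge1$, $U_j=R$ at leaves and $U_j(x)\ge B_x(PU_j,PU_{j-1})$ at internal nodes.

By backward induction, a token consistent family satisfies $U_j\ge W_j$.

To improve such a family, fix $j\ge1$ and a scale $e>0$, and write $U=U_j$ and $G=U_{j-1}$. Define the slack of a choice and the residual of a node by

$$\rho_x(\nu)=\frac{U(x)-\mu(\nu PU)-p\max_aPG}{e}\ \ge0,$$

$$\delta(x)=\frac{U(x)-B_x(PU,\,PG+e/2)}{e}=\min_{\nu\in\mathcal K_x}\Big\{\rho_x(\nu)-\frac{p(\nu)}2\Big\}. \tag{2}$$

A positive residual means that $U(x)$ is too high even if spending a token earns a bonus $e/2$. A negative residual means that a token can be spent cheaply.

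The *race* from $x$ is a rollout of the prior that may stop early. At each internal node $y$, starting with $x$, it does one of three things:

- it stops with outcome $1$ with probability $\alpha(y)=\min\{1,\,1000\,\delta(y)_+\}$;
- it stops with outcome $0$ with probability $\beta(y)=\min\{1,\,20\,(-\delta(y))_+\}$;
- otherwise it takes one step of the prior.

At a leaf the outcome is $0$. Let $f(x)$ be the probability of outcome $1$, so that $f=\alpha+(1-\alpha-\beta)\bar f$ at internal nodes. Set

$$\phi=\frac{(f-\frac12)_+^2}{1000},\qquad \psi=\frac{(1-f)^2-\frac1{16}}{40}.$$

The next lemma is the core of the upper bound (proof in Appendix B).

**Lemma 2.** Let the family be token consistent. For every internal node $x$ and every $\nu\in\mathcal K_x$:

1. $\phi(x)\le\rho_x(\nu)+\mu(\nu P\phi)$.
2. If $f(x)\le4/5$, then $\psi(x)\le\mu(\nu P\psi)+p/4-\delta(x)$.

Moreover, $\phi+\psi_+\ge4\cdot10^{-5}$ at every node.

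Part 1 allows us to lower $U$ by $e\phi$ without losing consistency. Part 2 will give a policy that gains $e\psi_+$. One of the two gains is always of order $e$, and no constant depends on $h$.

## 5 Coverage Does Not Give a Fully Polynomial Search

Before using Lemma 2, we show that no planner can match Remark 1 up to a polynomial.

**Theorem 3.** There are absolute constants $h_0,N_0$ such that the following holds for $N\ge N_0$ and $h\ge\max\{h_0,\log^2N\}$, even with two actions, a uniform prior and known transitions.

1. Every $(N,1/N)$-planner has worst-case expected cost $h^{\Omega(\log N)}$.
2. Every $(N,1/10)$-planner has worst-case expected cost $h^{\Omega(\log N/\log\log N)}$.

*Proof.* We nest hidden random walks, each driven either by the agent or by chance. Fix integers $m,\ell\ge1$ and $n\ge2$, and let $b=4\ell n^4$.

**Construction.** A *block* has a rank and a hidden type in $\{0,1\}$. A block of rank $0$ is a leaf whose return is its type.

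A block of rank $i\ge1$ starts with $b$ steps. At a node $y$ in these steps, the agent picks $a\in\{\pm1\}$ and chance picks a uniform $c\in\{\pm1\}$. The pair $(a,c)$ labels the child. The node has an independent uniform hidden sign $\xi_y$. A hidden walk moves by $\xi_ya$ if the block has type $1$, and by $\xi_yc$ if it has type $0$. Let $S$ be the position of the walk after the $b$ steps.

One more step follows, in which each action has $n^2$ equally likely children. These children receive hidden labels $1,\dots,n^2$ by an independent uniform permutation. Each starts a block of rank $i-1$, which has type $1$ exactly when its label is at most $S-(\ell-1)n^2$.

The two actions at the root lead to blocks of rank $m$ with types $\sigma$ and $1-\sigma$, where $\sigma$ is a uniform bit. The depth is at most $6\ell mn^4$. We pad it to $h$ with final steps that do not affect the return.

**Values.** Under the prior, $S$ is a sum of $b$ independent uniform signs. A sum $S'$ of $4n^4$ such signs has $\mathbb ES'^4\le3(\mathbb ES'^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S'\ge n^2)\ge3/32>1/11$. Hence $\mathbb P(S\ge\ell n^2)\ge11^{-\ell}$.

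In a type-1 block, a policy that knows the signs controls the walk. It can sample the walk conditioned on $S\ge\ell n^2$, with likelihood ratio at most $11^\ell$, and the next block then surely has type $1$. Thus every instance has a policy with return $1$ and $w\le2\cdot11^{\ell m}$.

In a type-0 block the walk is uniform under every policy. The next block has type $1$ with probability at most $q=\mathbb P(S>(\ell-1)n^2)$. Symmetry gives $q\le1/2$, and Hoeffding's inequality gives $q\le\exp(-\ell/32)$ for $\ell\ge2$. After the wrong action at the root, every policy has expected return at most $1-(1-q)^m$.

**Lazy sampling.** Let the planner request the return of any leaf directly. Assign to each block of positive rank a referee, who answers requests for the types of its child blocks and remembers past answers. The referee keeps two sign assignments, $\xi^0$ and $\xi^1$, one for each type its own block might have.

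On a new request, the referee follows the path to the child. At each node $y$ not visited before, with outgoing edge $(a,c)$, it draws a uniform sign $z$ and sets $\xi^1_y=za$ and $\xi^0_y=zc$. It then draws the child's label uniformly from those not yet used by its siblings, and computes the answer under both types. If the answers agree, it returns that answer. Otherwise it requests its own type from the referee above, or looks at $\sigma$ if its rank is $m$, and answers accordingly.

For either fixed type, the signs and labels that determine the answers are fresh and uniform. The answers therefore have the same law as those of a block sampled in advance. Replacing referees by such blocks, from rank $m$ downward, shows that the planner faces exactly the random instance above.

**Counting requests.** Consider the $i$-th distinct request to a referee. The two walks move identically at $y$ whenever the path leaves $y$ by the same edge as the first request that visited $y$. Each earlier path separates from the current one at most once. So the two values of $S$ differ by at most $2(i-1)$. For $i\le n$, the conditional probability that the answers disagree is at most

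$$\frac{2(n-1)}{n^2-n+1}\le\frac2n.$$

If the referee receives $Z$ distinct requests, it requests its own type with probability at most

$$\mathbb P(Z>n)+\frac2n\sum_{i\le n}\mathbb P(Z\ge i)\le\frac3n\,\mathbb EZ.$$

Sum this bound over the blocks of each rank. If the planner makes $Q$ calls in expectation before its first move, then $\sigma$ is looked at with probability at most $(3/n)^mQ$. Until that happens, the whole process is independent of $\sigma$.

Hence, if $Q\le\frac12(n/3)^m$, the first move is wrong with probability at least $1/4$. On some instance the planner then loses at least $(1-q)^m/4$.

**Parameters.** For part 1, take $\ell=1$ and $m=\lfloor\log_{11}(N/2)\rfloor$. The loss is at least $2^{-m}/4>1/N$.

For part 2, take $\ell=\lceil32\ln(2m)\rceil$ and the largest $m$ with $2\cdot11^{\ell m}\le N$. Then $m=\Omega(\log N/\log\log N)$ and $q\le1/(2m)$, so the loss is at least $1/8$.

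In both cases $\ell m\le\sqrt h$. The choice $n=\lfloor(h/(6\ell m))^{1/4}\rfloor$ gives $n/3\ge h^{1/10}$ for large $h$. ∎

## 6 Race the Bellman Residuals

We now iterate Lemma 2, evaluating each function only at the nodes where it is needed. Assume for the moment that the probabilities $\mu(\cdot|x)$ are known. Set

$$\zeta=\frac{10^{-6}}h,\qquad M=\Big\lceil3A\Big(\frac{4000h}\zeta\Big)^2\Big\rceil,\qquad e_{j,k}=4^j(1-10^{-5})^k.$$

Let $U_{0,k}\equiv0$. For $j\ge1$, let $U_{j,0}$ equal $1$ at internal nodes and $R$ at leaves, and define

$$U_{j,k+1}(x)=U_{j,k}(x)+e_{j,k}\,\mathbb E\,\Xi_{j,k}(x),\qquad \Xi_{j,k}(x)=\zeta h(x)-\frac{\big(\mathrm{Race}(j,k,x)-\frac12\big)_+^2}{1000}. \tag{3}$$

The functions $U_{j,k}$ are deterministic and are never stored. They are defined by expectations of the procedures below, so they can be estimated without bias. Every call uses fresh randomness.

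> **Algorithm 1: Estimate$(j,k,x)$.** Return estimates of $U_{j,k}(x)$ and of the entries of $PU_{j,k}$ and $PU_{j-1,k}$. For $i\ge1$, the estimate of entry $a$ of $PU_{i,k}$ is the sum of:
>
> - the average of $4^kM$ samples of $U_{i,0}(x')$;
> - for each $l<k$, $e_{i,l}$ times the average of $4^{k-l}M$ samples of $\Xi_{i,l}(x')$.
>
> Each sample uses its own $x'\sim P(\cdot|x,a)$. To estimate $U_{j,k}(x)$, use $x'=x$. The estimate of $PU_{0,k}$ is zero.

> **Algorithm 2: Race$(j,k,x)$.** Run $\lceil\zeta^{-2}\rceil$ independent races from $x$ for $U=U_{j,k}$, $G=U_{j-1,k}$ and $e=e_{j,k}$. At each internal node $y$ visited, compute the residual (2) from the output of Estimate$(j,k,y)$. Return the fraction of races with outcome $1$.

> **Algorithm 3: Play.** Play$(j,0)$ and Play$(0,k)$ follow the prior to the end. For $j\ge1$, Play$(j,k+1)$ acts at an internal node $x$ as follows.
>
> 1. If Race$(j,k,x)\ge3/4$, switch to Play$(j,k)$ at $x$.
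> 2. Otherwise call Estimate$(j,k,x)$. Choose $(\nu,a^\circ)$ attaining $B_x(PU_{j,k},\,PU_{j-1,k}+e_{j,k}/2)$ for the estimated vectors, and make this move of the token game.
> 3. At the next node, continue with Play$(j,k+1)$ if no token was lost, and with Play$(j-1,k)$ otherwise.

Round $k$ calls only earlier rounds, so the definitions are not circular. Let $f_{j,k}$ be the probability of outcome $1$ in the race with exact residuals. The sampling errors and costs are bounded as follows (proof in Appendix C).

**Lemma 4.** Let $\chi$ be the largest error in the output of Estimate$(j,k,x)$, divided by $e_{j,k}$. Then

$$\mathbb E\chi\le\frac{\zeta}{4000h},\qquad \mathbb E\big|\mathrm{Race}(j,k,x)-f_{j,k}(x)\big|\le\zeta.$$

Play$(j,k)$ makes at most $(h+k)\Gamma^{k+1}$ simulator calls, where $\Gamma=O(A^2h^7)$.

We can now state the main upper bound.

**Theorem 5.** Let $d\ge0$ and $\epsilon\in(0,1)$. There is a planner with cost $(2Ah)^{O(d+\log(2/\epsilon))}$ whose expected return is at least

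$$\mathbb E^\pi\big[R\,\mathbf 1\{D\le d\}\big]-\epsilon\qquad\text{for every policy }\pi.$$

*Proof.* Let $Y_{j,k}(x)$ be the expected score of Play$(j,k)$ started at $x$ with $j$ tokens. This is a strategy in the token game, so $Y_{j,k}\le W_j$. We prove two claims by induction on $k$:

- **(a)** the family $(U_{j,k})_{j\ge0}$ is token consistent;
- **(b)** $Y_{j,k}\ge U_{j,k}-e_{j,k}$ at every node, for every $j$.

Both hold for $k=0$, and (b) always holds for $j=0$. Assume them for $k$ and fix $j\ge1$. Use the notation of Section 4 with $U=U_{j,k}$, $G=U_{j-1,k}$ and $e=e_{j,k}$.

The map $z\mapsto(z-\frac12)_+^2$ is $1$-Lipschitz on $[0,1]$. By (3) and Lemma 4, every node $y$ satisfies

$$\Big|\frac{U_{j,k+1}(y)-U(y)}e-\zeta h(y)+\phi(y)\Big|\le\frac\zeta{1000},\qquad U_{j-1,k+1}(y)\le G(y)+e\zeta h(y). \tag{4}$$

**Consistency.** The update does not change the leaves. At an internal node $x$, inequalities (4) and Lemma 2(1) give, for every $\nu\in\mathcal K_x$,

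$$\frac{U_{j,k+1}(x)-\mu(\nu PU_{j,k+1})-p\max_aPU_{j-1,k+1}}e\ \ge\ \rho_x(\nu)-\phi(x)+\mu(\nu P\phi)+\zeta-\frac{2\zeta}{1000}\ \ge0.$$

This proves (a) for $k+1$.

**Policy improvement.** By the induction hypotheses,

$$U(x)-e\le Y_{j,k}(x)\le W_j(x)\le B_x(PU,PG+e/2),$$

so $\delta(x)\le1$. Put $X=1+(Y_{j,k+1}-U)/e$. We show by backward induction on the tree that

$$X(x)\ge\psi(x)_+-21\zeta h(x). \tag{5}$$

At leaves $X=1$, and (5) holds. At an internal node $x$, condition on the estimates made there. Let $\hat f$ be the output of Race and let $\Delta=|\hat f-f(x)|$. Let $\tilde X$ be $X(x)$ with the expected score replaced by its conditional expectation.

Suppose that $\hat f\ge3/4$. Then the planner switches to Play$(j,k)$, and (b) gives $\tilde X\ge0$. Also $1-f(x)\le1/4+\Delta$, so $\psi(x)_+\le\Delta$.

Suppose instead that $\hat f<3/4$. The chosen pair satisfies

$$\mu(\nu PU)+p\big(PG(a^\circ)+e/2\big)\ge U(x)-e\delta(x)-2e\chi.$$

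The continuation scores are $Y_{j,k+1}=U+e(X-1)$ and $Y_{j-1,k}\ge G-e/4$. Substituting these, and using (5) at the children, gives

$$\tilde X\ge\big[\mu(\nu P\psi_+)+p/4-\delta(x)\big]-2\chi-21\zeta(h(x)-1).$$

There are two ways to bound the bracket.

- If $f(x)\le4/5$, Lemma 2(2) bounds it below by $\psi(x)$. This is at least $\psi(x)_+-\Delta$, because $1-f(x)>1/4-\Delta$.
- If $f(x)>4/5$, then $\psi(x)_+=0$ and $\Delta>1/20$. The bracket is at least $-1\ge-20\Delta$.

In every case,

$$\tilde X\ge\psi(x)_+-20\Delta-2\chi-21\zeta(h(x)-1).$$

Taking expectations and applying Lemma 4 proves (5).

**Contraction.** Combining (4), (5) and the last claim of Lemma 2,

$$\frac{U_{j,k+1}-Y_{j,k+1}}e\le1-\phi-\psi_++23\zeta h\le1-4\cdot10^{-5}+2.3\cdot10^{-5}\le1-10^{-5}.$$

This proves (b) for $k+1$.

Finally, take $J=\lceil18d+\log_2(2/\epsilon)\rceil$ and the least $K$ with $e_{J,K}\le\epsilon/2$. Then $K=O(d+\log(2/\epsilon))$. The expected return of Play$(J,K)$ is at least its expected score, which by (a) and (b) is at least $W_J(x_0)-\epsilon/2$. Lemmas 1 and 4 complete the proof. ∎

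To remove the dependence on $A$, we draw candidate actions from the prior and select among them one bit at a time (proof in Appendix D).

**Lemma 6.** Let $C\ge1$ and $\eta\in(0,1)$. Every lookahead problem can be simulated by one with two actions, a uniform prior and depth $O(h\log(2hC/\eta))$. A call to the new simulator costs $(2hC/\eta)^{O(1)}$, and a planner for the new problem can be run in the original one with the same expected return. For every policy $\pi$ there is a policy $\tilde\pi$ in the new problem, with likelihood ratio $\tilde w$, such that

$$\mathbb E^{\tilde\pi}\big[R\,\mathbf 1\{\tilde w\le C/\eta\}\big]\ge\mathbb E^\pi\big[R\,\mathbf 1\{w\le C\}\big]-5\eta.$$

**Theorem 7.** Let $L=\log_2(2C/\epsilon)$. There is a $(C,\epsilon)$-planner with cost $(2hL)^{O(L)}$. It needs only samples from the prior, and its cost does not depend on the number of states or actions.

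Consequently, for $N\ge N_0$ and $h\ge\max\{h_0,\log^2N\}$, the optimal cost of an $(N,1/N)$-planner is $h^{\Theta(\log N)}$.

*Proof.* For any policy $\pi$ and node $x$,

$$\mathbb E_{a\sim\pi}\sqrt{\mu(a|x)/\pi(a|x)}=1-H(x)\le\exp(-H(x)).$$

Thus $\mathbb E^\pi[w^{-1/2}\exp(D)]\le1$, and Markov's inequality gives

$$\mathbb P^\pi(D>d,\ w\le C')\le\sqrt{C'}\exp(-d). \tag{6}$$

Apply Lemma 6 with $\eta=\epsilon/7$. In the new problem, run the planner of Theorem 5 with accuracy $\eta$ and $d=\ln(\sqrt{C/\eta}/\eta)=O(L)$. The losses are $5\eta$ from Lemma 6, $\eta$ from (6) with $C'=C/\eta$, and $\eta$ from Theorem 5. The cost is $(2hL)^{O(L)}$. The matching lower bound is Theorem 3(1). ∎

**Remark 2.** Consider the $h$-greedy step of Section 2. Suppose that from each state some optimal $h$-step plan has $\mathbb P(w>C)\le\epsilon$. Let $\hat\pi(s)$ be the law of the planner's first action from $s$, and $Y(s)$ its expected return. Then

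$$T^hv-2\epsilon\le Y\le T^{\hat\pi}T^{h-1}v\le T^hv.$$

So $\hat\pi$ is an approximate $h$-greedy policy with error $2\epsilon$ in the sense of Efroni et al. (2019), and averaging the planner's returns approximates their root backup. For fixed $C$ and $\epsilon$, both take polynomially many calls in $h$.

**Remark 3.** Suppose that a deterministic base policy becomes optimal after at most $d$ corrections per trajectory, at times that may depend on chance. Theorem 5 then plays $\epsilon$-optimally at cost $(2Ah)^{O(d+\log(2/\epsilon))}$. Optimal stopping is the case $d=1$.

## 7 Relation to Existing Work

Planning with a simulator, at a cost independent of the number of states, began with Kearns, Mansour, and Ng (2002). Later planners exploit few near-optimal nodes (Grill, Valko, and Munos 2016) or entropy regularization (Grill et al. 2019). Multilevel estimators improve the dependence on the accuracy (Beck et al. 2023; Syed and Wang 2023). The worst-case costs of these methods remain exponential in the horizon, and their guarantees do not use coverage. Algorithm 1 is a multilevel estimator in the sense of Giles (2008), applied recursively as in Beck et al. (2023).

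Coverage is the standard quantity in the analysis of Best-of-$n$ (Huang et al. 2025), and Remark 1 is folklore. Foster, Mhammedi, and Rohatgi (2025) obtain efficient multi-turn algorithms from coverage together with a linear representation assumption. Theorem 7 needs no representation assumption. Theorem 3 shows that some further assumption is necessary for a fully polynomial bound.

The closest earlier result is that of Goldberg and Chen (2018) for optimal stopping. They use about $1/\epsilon$ layers of nested simulation, independently of the horizon. Theorem 5 treats general control near a prior, and uses $O(\log(1/\epsilon))$ layers in their case. Repeatedly lowering an upper bound that satisfies a Bellman inequality also appears in option pricing (Chen and Glasserman 2007).

Several other ingredients have precedents. Charging for departures from a heuristic is the idea of limited discrepancy search (Harvey and Ginsberg 1995). Token consistency plays the role that $h$-greedy consistency plays in Efroni et al. (2019), with the inequality reversed. Searching among sampled actions is used by Hubert et al. (2021). Simulating a subproblem until its two possible answers conflict is a composition technique from query complexity (Ben-David and Kothari 2018; Gavinsky et al. 2019). To our knowledge, the token game, the race and both bounds are new.

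## 8 Summary and Future Work

A prior that covers a good plan makes stochastic lookahead polynomial in the depth, for arbitrary state and action sets. The degree of the polynomial grows logarithmically with the coverage and the inverse accuracy. When both equal $N$, the degree is $\Theta(\log N)$.

Two gaps remain. At constant accuracy, our bounds on the degree differ by a factor of $\log\log C$. The constants in our upper bound are also very large, so the planner is not practical as stated. It would be useful to know how much an approximate value function at internal nodes lowers the degree, since practical searches use one alongside the prior.

## Appendix A: Proof of Lemma 1

Fix a node and write $H=H(x)$, so that $\sum_a(\sqrt{\pi(a)}-\sqrt{\mu(a)})^2=2H$. We first find $\nu\in\mathcal K_x$ with $\nu\mu\le\pi$ and $p(\nu)\le12H$.

On the support of $\mu$, let $\kappa=\min\{\pi/\mu,2\}$. If $\kappa\equiv0$, then $H=1$ and $\nu=0$ works. Otherwise there are two cases.

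- If $\mu(\kappa^2)\le\mu(\kappa)$, take $\nu=\kappa$. Since $y^2-2z^2\le2(y-z)^2$ for all real $y,z$,
$$p=\sum_a\big(\pi(a)-2\mu(a)\big)_+\le4H.$$
- If $\mu(\kappa^2)>\mu(\kappa)$, take $\nu=\kappa\,\mu(\kappa)/\mu(\kappa^2)$. Then $\nu\le\kappa$, $\mu(\nu^2)=\mu(\nu)$, and
$$p=1-\frac{\mu(\kappa)^2}{\mu(\kappa^2)}=\min_c\mu\big((1-c\kappa)^2\big)\le\mu\big((1-\kappa)^2\big)\le(1+\sqrt2)^2\mu\big((1-\sqrt\kappa)^2\big)\le12H.$$

Now run $\pi$. When it plays $a$, mark the step with probability $1-\nu(a)\mu(a)/\pi(a)$. A step is unmarked with action $a$ with probability $\nu(a)\mu(a)$, and it is marked with probability $p$.

Let $Z$ count the marks from $x$ onward. Backward induction gives $W_j(x)\ge\mathbb E_x^\pi[R\,\mathbf 1\{Z<j\}]$, because $B_x$ maximizes over the action taken on a marked step.

Since $1+p\le\exp(12H)$ at each step, $\mathbb E^\pi[2^Z\exp(-12D)]\le1$. Hence $\mathbb P^\pi(Z\ge J,\ D\le d)\le2^{-J}\exp(12d)$, which proves the lemma. ∎

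## Appendix B: Proof of Lemma 2

We first show that every $[0,1]$-valued function $g$ satisfies

$$\mu\big(\nu P(g^2)\big)\ge\bar g^2-5p\bar g. \tag{7}$$

Draw $a\sim\mu(\cdot|x)$ and $x'\sim P(\cdot|x,a)$, and let $z=g(x')-\bar g$. Then $\mathbb Ez=0$, $|z|\le1$, and

$$\mu\big(\nu P(g^2)\big)=(1-p)\bar g^2+\mathbb E\big[\nu z^2+2\bar g(\nu-1)z\big].$$

Where $\nu\ge1/2$, the integrand is at least $-\bar g^2(\nu-1)^2/\nu\ge-2\bar g(\nu-1)^2$. Where $\nu<1/2$, it is at least $-2\bar g(1-\nu)\ge-4\bar g(\nu-1)^2$. By (1) the expectation is at least $-4p\bar g$, and (7) follows.

Below, all functions are evaluated at $x$, and $\rho=\rho_x(\nu)$. Recall that $\rho\ge0$ and $\rho\ge\delta+p/2$.

**Part 1.** Let $g=(f-\frac12)_+\in[0,\frac12]$. By convexity, $\bar g\ge(\bar f-\frac12)_+$. The claim is trivial if $g(x)=0$. Otherwise, by (7), it suffices to prove

$$g^2\le1000\rho+\bar g^2-5p\bar g.$$

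If $\delta\ge0$, then $f\le\bar f+\alpha$, so $g\le\bar g+\alpha$. Since $g+\bar g\le1$,

$$g^2\le\bar g^2+\alpha\le\bar g^2+1000\delta\le\bar g^2+1000\rho-500p.$$

If $\delta<0$, then $f=(1-\beta)\bar f>1/2$. Thus $\bar f>1/2$ and $\beta<1$, so $\beta=-20\delta$. It follows that $0<g\le\bar g-\beta/2=\bar g+10\delta$. Therefore

$$g^2\le\bar g(\bar g+10\delta)\le\bar g^2+10\rho\bar g-5p\bar g.$$

Each bound implies the required inequality.

**Part 2.** Let $u=1-f$, so that $u=\beta+(1-\alpha-\beta)\bar u$ and $u(x)\ge1/5$. By (7),

$$\mu(\nu P\psi)+\frac p4\ge\frac{\bar u^2-\frac1{16}}{40}.$$

It remains to show that $u^2\le\bar u^2-40\delta$.

If $\delta\ge0$, then $u=(1-\alpha)\bar u\ge1/5$. Thus $\bar u\ge1/5$ and $\alpha=1000\delta$, so

$$u^2\le(1-\alpha)\bar u^2\le\bar u^2-40\delta.$$

If $\delta<0$, then $\bar u\le u\le\bar u+\beta$, so $u^2\le\bar u^2+2\beta\le\bar u^2-40\delta$.

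**The last claim.** If $f\ge0.7$, then $\phi\ge4\cdot10^{-5}$. If $f<0.7$, then $\psi\ge(0.09-0.0625)/40>4\cdot10^{-5}$. ∎

## Appendix C: Proof of Lemma 4

**Accuracy of Estimate.** By (3), each estimate is unbiased. We have $|\Xi_{i,l}|\le1$ and $0\le U_{i,0}\le1\le e_{j,0}$. Also $e_{i,l}^2\le2^{k-l}e_{j,k}^2$ for $i\le j$ and $l\le k$. The variance of each estimate is therefore at most

$$\frac{e_{j,k}^2}M\Big(2^{-k}+\sum_{l<k}2^{-(k-l)}\Big)=\frac{e_{j,k}^2}M.$$

There are at most $3A$ estimates, so $\mathbb E\chi\le\sqrt{3A/M}\le\zeta/(4000h)$.

**Accuracy of Race.** An estimated residual has error at most $2\chi$. As a function of the residual, the law $(\alpha,\beta,1-\alpha-\beta)$ is $1000$-Lipschitz in total variation. The exact and estimated races can thus be coupled to disagree with probability at most $h\cdot2000\cdot\zeta/(4000h)=\zeta/2$. Averaging $s=\lceil\zeta^{-2}\rceil$ outcomes adds mean absolute error at most $1/(2\sqrt s)\le\zeta/2$.

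**Cost.** Let $c_k$ be the largest cost of Estimate in round $k$. Race in round $k$ costs at most $sh(c_k+1)$, so

$$c_k\le3AM\Big(4^k+\sum_{l<k}4^{k-l}\big(1+sh(c_l+1)\big)\Big).$$

Let $\Gamma=64AMsh=O(A^2h^7)$. If $c_l+1\le\Gamma^{l+1}$ for all $l<k$, the sum is at most $16sh\Gamma^k$, and so $c_k+1\le\Gamma^{k+1}$.

Each pass through Algorithm 3 either makes a move or lowers the round index. Hence Play$(j,k)$ makes at most $h+k$ passes, each costing at most $(sh+1)\Gamma^k\le\Gamma^{k+1}$. ∎

## Appendix D: Proof of Lemma 6

**The new problem.** Let $\Lambda=C/\eta^2$, and let $n$ be the least power of two with $n\ge4\Lambda h^3/\eta^3$. Replace each step at $x$ by $1+\log_2n$ binary steps. The first ignores its action and draws independent candidates $a^1,\dots,a^n$ from $\mu(\cdot|x)$. The others spell out an index, and the selected candidate is played. The claims about depth, cost and execution are immediate.

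**Truncating the ratios.** Write $\lambda(a)=\pi(a|x)/\mu(a|x)$, let $\lambda_t$ be its value at step $t$, and let $w_t=\prod_{i<t}\lambda_i$. Under $\pi$, the process $1/w_t$ is a nonnegative supermartingale. So each of the following events has probability at most $\eta$:

- some $w_t$ is below $\eta$;
- some $w_t$ exceeds $C/\eta$, and yet $w\le C$.

If $w\le C$ and some $\lambda_t$ exceeds $\Lambda$, one of these events occurs. The event $F=\{w\le C\text{ and all }\lambda_t\le\Lambda\}$ therefore satisfies

$$\mathbb E^\pi[R\,\mathbf 1_F]\ge\mathbb E^\pi\big[R\,\mathbf 1\{w\le C\}\big]-2\eta. \tag{8}$$

**The new policy.** Let $\lambda'=\min\{\lambda,\Lambda\}$. The policy $\tilde\pi$ plays the ignored action uniformly. It selects index $i$ with probability proportional to $\lambda'(a^i)$, or uniformly if all weights vanish, drawing the bits from their conditional laws.

Let $Z_t$ be the average weight of the candidates at step $t$, and let $Z=\prod_tZ_t$. When $Z>0$ we have $\tilde w=\prod_t\lambda'_t/Z$. Let $\mathbb Q$ be the measure with density $\prod_t\lambda'_t$ relative to the law of the uniform prior in the new problem. Then $d\mathbb Q=Z\,d\mathbb P^{\tilde\pi}$, so $\mathbb Q(Z<\eta)\le\eta$.

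On $F$, the measure $\mathbb Q$ gives each original trajectory its probability under $\pi$. Given that trajectory, the unselected candidates are independent draws from the prior. Each $Z_t$ then has mean at most $1+\Lambda/n\le1+\eta/(2h)$ and variance at most $\Lambda/n$. By Chebyshev's inequality, it exceeds $1+\eta/h$ with conditional probability at most $4\Lambda h^2/(n\eta^2)\le\eta/h$. A union bound gives $\mathbb Q(F,\ Z>\exp\eta)\le\eta$.

On $F\cap\{\eta\le Z\le\exp\eta\}$ we have $\tilde w\le C/\eta$ and $d\mathbb P^{\tilde\pi}\ge\exp(-\eta)\,d\mathbb Q$. Hence

$$\mathbb E^{\tilde\pi}\big[R\,\mathbf 1\{\tilde w\le C/\eta\}\big]\ge\exp(-\eta)\big(\mathbb E^\pi[R\,\mathbf 1_F]-2\eta\big)\ge\mathbb E^\pi[R\,\mathbf 1_F]-3\eta.$$

Together with (8), this proves the lemma. ∎
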